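\documentclass[nopreprintline,3p]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\N}{\mathbb{N}}
\newcommand{\dt}{\mathtt{d}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\done}{\Rightarrow}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\fv}{\mathit{fv}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\val}{\mathit{val}}
\newcommand{\at}{\mathbin{@}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\sy}[1]{\mathtt{#1}}
\newcommand{\ACK}{\textsc{Ackermann}}

\begin{document}

\begin{frontmatter}

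\title{Model Checking of Higher-Order Register Recursion Schemes\\
with and without Freshness Property: A Classification by Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Register pushdown systems model first-order recursive programs that create data values and compare them for equality. Takata, Senda and Seki showed that such a system is bisimilar to a pushdown system without data, provided that new values are fresh. When procedures can be passed as parameters, however, even reachability is known to be undecidable. This paper locates the boundary between these two results. We consider simply typed recursion schemes of any order with equality tests on data, where atomic propositions depend only on the procedure being called. For every set of admissible types that contains the nullary type and is closed under argument types, we determine whether reachability, LTL model checking and $\mu$-calculus model checking are decidable, both with and without freshness. With freshness, data can always be eliminated up to bisimulation exactly when all types are \emph{flat}, that is, data occur only as their direct arguments. This is also the exact boundary for LTL and the $\mu$-calculus. Reachability has one more maximal decidable class, the \emph{monadic} types, on which it is \ACK-complete. Without freshness, the three problems have three different boundaries.
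\end{abstract}

\end{frontmatter}

\section{Introduction}

Recursion schemes are a standard model of programs with higher-order procedures. Their first-order fragment corresponds to pushdown systems, and their $\mu$-calculus model checking problem is decidable at every order~\cite{Ong06}. They have no means of creating and comparing unboundedly many identifiers, such as handles, nonces or exception names.

For first-order programs this gap is filled by register pushdown systems (RPDS), which keep values from an infinite domain in registers and on the stack. Reachability~\cite{MRT17} and LTL model checking with backward-deterministic regular valuations~\cite{STS21} are decidable for RPDS. Takata, Senda and Seki~\cite{TSS22} proved that general regular valuations make LTL model checking undecidable. They also proved that decidability is restored by the \emph{freshness property}, which forbids a newly chosen value to coincide with an old one. Under this property an RPDS is bisimilar to an ordinary pushdown system, so that data can be eliminated before verification starts. Fresh values also give decidability for data-aware specifications of pushdown models~\cite{BCGK12}.

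At higher orders the general answer is negative. Reachability is undecidable for order-2 pushdown register automata~\cite{MRT17}. It is also undecidable for Boolean PCF with fresh symbols and equality; Kobayashi~\cite[Theorem~3.2]{Kob25} gives a short proof, in which a function from symbols to symbols is passed around. Decidable cases have been obtained by omitting equality tests on the created resources~\cite{Kob13}, by restricting their scope~\cite{YTK16}, and, for references, by linear types~\cite{Kob25}. Classifications by types are known for contextual equivalence of finitary ML-like programs~\cite{MT18}. For higher-order Horn clauses, a decidable class has been obtained by combining a restriction on types with well-quasi-orders~\cite{CORW21}. To our knowledge, the exact boundary for model checking with recursion, creation of values and equality tests has not been determined.

In this paper we determine it. We add equality-tested data to nondeterministic recursion schemes, obtaining \emph{register recursion schemes}. The parameter of the classification is the family $\calT$ of types that procedures may have. The number of data values and procedures captured by a closure is not restricted, and atomic propositions depend on the procedure being called. Table~\ref{tab:main} shows the result. Its four classes of types are defined in Section~\ref{sec:types} and have the following meaning.
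\begin{itemize}
\item A \emph{pure} type does not mention data. Its closures may still capture, create and compare data.
\item A \emph{basic} type is pure or is the type of a continuation that receives a tuple of data values. RPDS use only basic types.
\item A \emph{flat} type has only data values and pure procedures as arguments. An example is $D\times D\to\sy{bool}$, read in continuation-passing style.
\item A \emph{monadic} type is basic, or tests one value, as $D\to\sy{bool}$ does, or hands out one value, as $\sy{unit}\to D$ does.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
 & reachability & LTL & $\mu$-calculus \\ \hline
with freshness & $\calT$ flat or $\calT$ monadic & $\calT$ flat & $\calT$ flat \\
without freshness & $\calT$ monadic & $\calT$ basic & $\calT$ pure
\end{tabular}
\caption{Necessary and sufficient conditions for decidability. A family is flat (monadic, basic, pure) if all of its types are.}
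\label{tab:main}
\end{table}

The contributions are as follows.
(i) All six conditions are exact, for every family and without a bound on the order. The gap between the two rows is precisely what freshness gains.
(ii) The elimination of data in~\cite{TSS22} extends to all flat families, and to no other family.
(iii) Reachability stays decidable for monadic families even when data cannot be eliminated. Such programs manipulate unbounded sets of values, and the problem is then \ACK-complete. The two maximal decidable classes cannot be combined: under freshness, $D\times D\to\sy{bool}$ and $\sy{unit}\to D$ each give decidable reachability, but together they do not.

Sections~\ref{sec:prelim} and~\ref{sec:schemes} give the definitions. Section~\ref{sec:mc} states the main theorem and proves its negative parts. Section~\ref{sec:elim} constructs data-free schemes, Section~\ref{sec:monadic} decides reachability for monadic families, and Section~\ref{sec:concl} concludes.

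\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and fix a countably infinite set $D$ of \emph{data values}. For $\vec b\in D^n$, let $\eq(\vec b)$ be the equivalence relation $\{(i,j)\mid b_i=b_j\}$ on $[n]$. A \emph{renaming} is a permutation of $D$.

\subsection{Transition systems and logics}

A transition system has an initial node, and each node is labelled with a set of atomic propositions. Nodes without successors are allowed. A \emph{computation} is a finite path and a \emph{run} is an infinite path. An LTL formula holds if every run from the initial node satisfies it. A $\mu$-calculus formula holds if it is true at the initial node.

Two systems are \emph{bisimilar} if a label-preserving bisimulation relates their initial nodes. They then satisfy the same $\mu$-calculus formulas. The $\mu$-calculus effectively expresses reachability and the existence of a run with a given $\omega$-regular property, and hence LTL\@. We use $\mathsf{AX}$, $\mathsf{EF}$ and $\mathsf{E}[\,\cdot\,\mathsf{U}\,\cdot\,]$ as abbreviations for the usual $\mu$-calculus formulas.

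\subsection{Counter machines and well-quasi-orders}

A \emph{Minsky machine} has a finite control and two counters, with increments, decrements (blocked at zero) and zero tests. A \emph{reset machine} has any number of counters, and has resets to zero in place of zero tests. Counters start at zero. A sequence $s_0,s_1,\ldots$ in a quasi-order is \emph{bad} if there are no $i<j$ with $s_i\le s_j$. The class \ACK{} is the class $\mathbf{F}_\omega$ of~\cite{Sch16}. We use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item Halting is undecidable for Minsky machines~\cite{Min67}, also for those that empty their counters before halting.
\item Reachability of a control state is \ACK-hard for reset machines~\cite{Sch10,Sch16}.
\item Reachability of a control state is undecidable for one-counter reset machines equipped with a pushdown stack~\cite[Theorem~1]{SZ19}.
\item Order $[r]\times\N^k$ by equality on the first component and componentwise on the others. Every bad sequence is finite (Dickson's lemma). Fix a primitive recursive function $g$. If the $i$-th member of a bad sequence has entries at most $g^{i}(x)$, then the length of the sequence is bounded by Ackermann's function applied to a primitive recursive function of $r,k,x$~\cite{FFSS11,Sch16}.
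\end{enumerate}

\section{Register recursion schemes}
\label{sec:schemes}

\subsection{Types}
\label{sec:types}

A \emph{sort} is either the data sort $\dt$ or a type. A \emph{type} is a finite list $(\sigma_1,\ldots,\sigma_n)$ of sorts, called its \emph{components}. It describes a procedure with arguments of these sorts. We write $o=()$ and $\kappa=(\dt)$. In the usual notation for recursion schemes, $(\sigma_1,\ldots,\sigma_n)$ is $\sigma_1\to\cdots\to\sigma_n\to o$.

Procedures return by calling continuations. Thus $\sy{unit}\to D$, $D\to D$ and $D\times D\to\sy{bool}$ correspond to $(\kappa)$, $(\dt,\kappa)$ and $(\dt,\dt,o,o)$, respectively.

\begin{definition}
A type is
\begin{itemize}[nosep]
\item \emph{pure} if $\dt$ does not occur in it;
\item a \emph{continuation type} if it is $(\dt,\ldots,\dt)$ with at least one component;
\item a \emph{test type} if it has one component $\dt$ and at least one other component, and the others are pure;
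\item a \emph{generator type} if each component is pure or $\kappa$, and at least one is $\kappa$.
\end{itemize}
It is \emph{flat} if each component is $\dt$ or pure. It is \emph{basic} if it is pure or a continuation type. It is \emph{monadic} if it is basic, a test type or a generator type.

A \emph{family} is a set of types that contains $o$ and, with each type, all types among its components. The least family containing $\tau_1,\ldots,\tau_n$ is $\langle\tau_1,\ldots,\tau_n\rangle$.
\end{definition}

\subsection{Schemes and the freshness property}

Each \emph{symbol} $F$ has a type and a list of \emph{captured} sorts. A term of sort $\dt$ is a data variable or a data value. A term of type $\tau$ is a variable of that type or a closure $F[\vec t\,]$, where $F$ has type $\tau$ and the terms $\vec t$ have the captured sorts of $F$. Terms and variables whose sort is a type are called \emph{procedure} terms and variables. A \emph{call} is an expression $t(\vec u)$, where the sorts of $\vec u$ are the components of the type of $t$. We call $t$ its \emph{head term}.

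\begin{definition}
A \emph{register recursion scheme}, or \emph{scheme}, is a triple $\calG=(\calF,\Delta,S)$. Here $\calF$ is a finite set of symbols, $S\in\calF$ has type $o$ and captures nothing, and $\Delta$ is a finite set of rules
\[
F[\vec x](\vec z)\to\nu\vec y.\;\phi:e .
\]
The variables $\vec x,\vec z,\vec y$ are distinct, and $\vec y$ are data variables. The \emph{guard} $\phi$ is a Boolean combination of equalities between data variables of the rule. The \emph{body} $e$ is a call over the variables of the rule and contains no data values. We call $\calG$ a \emph{$\calT$-scheme} if all types of symbols and all captured types are in $\calT$.

An \emph{instantaneous description} (ID) is a closed call $c=F[\vec t\,](\vec u)$, and $F$ is its \emph{head symbol}. The initial ID is $S[\,]()$. Take a rule as above and a substitution that maps $\vec x,\vec z$ to $\vec t,\vec u$ and maps $\vec y$ to some values $\vec a$. If it satisfies $\phi$, then $c\done c'$, where $c'$ is the resulting instance of $e$. We say that this step \emph{allocates} $\vec a$. This defines the semantics \emph{without freshness}. The semantics \emph{with freshness} requires in addition that the values $\vec a$ are pairwise distinct and do not occur in $c$.
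\end{definition}

In both semantics, $\done$ is invariant under renaming. We omit empty $\nu\vec y$ and trivial guards, abbreviate $F[\,]$ to $F$, and separate right-hand sides of rules for the same symbol by $\mid$. A scheme is called flat, basic, etc.\ if it is a $\calT$-scheme for such a family $\calT$.

A \emph{valuation} assigns a set of atomic propositions to each symbol, and an ID is labelled according to its head symbol. A scheme is \emph{data-free} if it uses no sort involving $\dt$. For data-free schemes, $\mu$-calculus model checking is decidable by Ong's theorem~\cite{Ong06}. Indeed, replace the rules of $F$, with bodies $e_1,\ldots,e_r$, by $F\,\vec x\,\vec z\to a_F\,e_1\cdots e_r$ for a terminal $a_F$. The resulting ordinary scheme generates the unfolding of the transition system.

\begin{example}[Sets]\label{ex:sets}
Sets of values can be represented by terms $s$ of the generator type $(\kappa)$:
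\begin{alignat*}{2}
\sy{All}(k)&\to\nu y.\;k(y), &\qquad
\sy{Add}[s,a](k)&\to k(a)\ \mid\ s(k),\\
\sy{Del}[s,a](k)&\to s(\sy{Neq}[k,a]), &
\sy{Neq}[k,a](b)&\to a\ne b:k(b).
\end{alignat*}
They can also be represented by terms of the test type $(\dt,o)$:
\begin{gather*}
\sy{All}(b,c)\to c(),\qquad
\sy{Add}[s,a](b,c)\to a=b:c()\ \mid\ s(b,c),\\
\sy{Del}[s,a](b,c)\to a\ne b:s(b,c).
\end{gather*}
At every type, $\sy{Emp}$ is a symbol without rules. The terms $\sy{Emp}$, $\sy{All}$, $\sy{Add}[s,a]$ and $\sy{Del}[s,a]$ denote $\emptyset$, $D$, $s\cup\{a\}$ and $s\setminus\{a\}$. For instance, with $s=\sy{Add}[\sy{Emp},d_1]$ and $d_1\ne d_2$,
\[
\sy{Del}[s,d_2](k)\done s(\sy{Neq}[k,d_2])\done\sy{Neq}[k,d_2](d_1)\done k(d_1).
\]
\end{example}

\begin{example}[RPDS]\label{ex:rpds}
Consider an RPDS with states $p_1,\ldots,p_m$ and $k$ registers. Represent state $p$ with stack $dw$ by the term
\[
\lceil p,dw\rceil=F_p[d,\lceil p_1,w\rceil,\ldots,\lceil p_m,w\rceil]
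\]
of type $(\dt,\ldots,\dt)$, and pass the registers as its arguments. A pop calls one of the captured terms. A push wraps the terms for the current stack in a new closure. Hence RPDS are basic schemes.

A register automaton that inspects the stack is represented in the same way, by further captured terms, and can be started in a side branch. Its acceptance is then an $\mathsf{EF}$ property. So LTL model checking with regular valuations~\cite{TSS22} is a case of $\mu$-calculus model checking for basic schemes.
\end{example}

\section{Model checking problems and their undecidability}
\label{sec:mc}

Fix a family $\calT$ and one of the two semantics. An instance of \emph{reachability} is a $\calT$-scheme and a symbol $H$, and asks whether an ID with head symbol $H$ is reachable from the initial ID. An instance of \emph{LTL} or \emph{$\mu$-calculus model checking} is a $\calT$-scheme, a valuation and a formula, and asks whether the formula holds. Inputs are promised to be $\calT$-schemes, so $\calT$ need not be recursive.

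\begin{theorem}\label{th:main}
Let $\calT$ be a family.
\begin{enumerate}[label=(\arabic*)]
\item Each of the six problems in Table~\ref{tab:main} is decidable for $\calT$-schemes if and only if $\calT$ satisfies the condition shown there.
\item With freshness, every $\calT$-scheme with any valuation is bisimilar to a data-free scheme if and only if $\calT$ is flat. In that case the data-free scheme is computable.
\item Reachability is \ACK-complete with freshness if $\calT$ is monadic and not flat, and without freshness if $\calT$ is monadic and not basic.
\end{enumerate}
\end{theorem}

The negative parts and the lower bound are Propositions~\ref{pr:ltl}, \ref{pr:mu} and~\ref{pr:reach} below. The positive parts and the upper bound are Propositions~\ref{pr:flat}, \ref{pr:basic} and~\ref{pr:monadic}.

\subsection{Minimal obstructions}

A finite family $\calS$ \emph{embeds} in $\calT$ if there is a map $h:\calS\to\calT$ with the following property. For each $\tau\in\calS$, the positions of $\tau$ can be mapped injectively to the positions of $h(\tau)$ so that a component $\dt$ goes to $\dt$ and a component type $\rho$ goes to $h(\rho)$.

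In this case every $\calS$-scheme can be effectively turned into a bisimilar $\calT$-scheme, in either semantics. Replace each type $\tau$ by $h(\tau)$, and give the rules unused parameters at the extra positions. Pad each call with $\sy{Emp}$ at extra procedure positions and with one additional allocated variable at extra data positions. Keep a copy of the start symbol at type $o$. The padding is discarded by the next step, so relating an ID to the renamings of its padded versions gives a bisimulation. Lower bounds therefore pass from $\calS$ to $\calT$.

We need the following families:
\begin{gather*}
\calS_1=\langle((\kappa))\rangle,\qquad
\calS_2=\langle(\kappa),(\dt,\kappa)\rangle,\qquad
\calS_3=\langle(\kappa),((\dt,\dt))\rangle,\\
\calS_4=\langle(\kappa),((\dt,o))\rangle,\qquad
\calS_5=\langle(\dt,o),(\dt,\dt,o)\rangle,\qquad
\calS_6=\langle(\kappa),(\dt,\dt,o)\rangle.
\end{gather*}

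\begin{lemma}\label{lem:obs}
\begin{enumerate}[label=(\alph*)]
\item If $\calT$ is not pure, then $\langle\kappa\rangle$ embeds in $\calT$.
\item If $\calT$ is not flat, then $\langle(\kappa)\rangle$ embeds in $\calT$.
\item If $\calT$ is not basic, then $\langle(\kappa)\rangle$ or $\langle(\dt,o)\rangle$ embeds in $\calT$.
\item If $\calT$ is not monadic, then one of $\calS_1,\ldots,\calS_5$ embeds in $\calT$. If it is neither monadic nor flat, then one of $\calS_1,\ldots,\calS_4,\calS_6$ does.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case let $\tau\in\calT$ be a smallest type outside the class concerned. Its component types are then inside the class. We put $h(o)=o$ unless stated otherwise.

(a) The type $\tau$ has a component $\dt$. Put $h(\kappa)=\tau$.

(b) Some component type $\sigma$ of $\tau$ is flat and not pure, so it has a component $\dt$. Put $h(\kappa)=\sigma$ and $h((\kappa))=\tau$.

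(c) If a component of $\tau$ is a continuation type, argue as in (b). Otherwise $\tau$ has a component $\dt$ and a pure component $\rho$. Put $h((\dt,o))=\tau$ and $h(o)=\rho$.

(d) We distinguish five cases.
\begin{itemize}[nosep]
\item A component $\sigma$ of $\tau$ is a generator type. Map $\kappa$, $(\kappa)$, $((\kappa))$ to $\kappa$, $\sigma$, $\tau$. This embeds $\calS_1$.
\item A component $\sigma$ is a continuation type of length at least two. Map $\kappa$ and $(\dt,\dt)$ to $\sigma$, and map $(\kappa)$ and $((\dt,\dt))$ to $\tau$. This embeds $\calS_3$.
\item A component $\sigma$ is a test type, with a pure component $\rho$. Map $o$ to $\rho$, map $\kappa$ and $(\dt,o)$ to $\sigma$, and map $(\kappa)$ and $((\dt,o))$ to $\tau$. This embeds $\calS_4$.
\item All component types are pure or $\kappa$, and one is $\kappa$. As $\tau$ is not a generator type, it has a component $\dt$. Map $\kappa$ to itself, and map $(\kappa)$ and $(\dt,\kappa)$ to $\tau$. This embeds $\calS_2$.
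\item All component types are pure. As $\tau$ is not monadic, it has two components $\dt$ and a pure component $\rho$. Map $o$ to $\rho$, and map $(\dt,o)$ and $(\dt,\dt,o)$ to $\tau$. This embeds $\calS_5$. If $\calT$ is not flat, mapping $\kappa$ and $(\kappa)$ as in (b) embeds $\calS_6$. \qed
\end{itemize}
\end{proof}

\subsection{LTL and the $\mu$-calculus}

Let $e$ be a call with variables $\vec v$ and $a$, and let $s$ be a set as in Example~\ref{ex:sets}. We write ``pick $a$ from $s$; $e$'' for the following right-hand side, where $P$ is a new symbol.
\begin{itemize}[nosep]
\item At type $(\kappa)$ it is $s(P[\vec v])$, with the rule $P[\vec v](a)\to e$.
\item At type $(\dt,o)$ it is $\nu y.\;s(y,P[\vec v,y])$, with the rule $P[\vec v,a]()\to e$.
\end{itemize}
The second version is used only without freshness. By induction on $s$, every branch of a pick either gets stuck or arrives at $e$ after finitely many steps. The possible values of $a$ are exactly the members of $s$, unless we work with freshness and $\sy{All}$ occurs in $s$. We use $\sy{All}$ only in \emph{pools}, which are obtained from $\sy{All}$ by deletions. In both semantics a pick from a pool can succeed, and it never yields a deleted value.

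A reset machine is simulated by symbols $Q_q[s_1,\ldots,s_n]$ of type $o$, one for each control state $q$. The value of counter $i$ is the cardinality of $s_i$; this use of sets is familiar from history-register automata~\cite{GT16}.
\begin{itemize}[nosep]
\item An increment allocates $y$ and replaces $s_i$ by $\sy{Add}[s_i,y]$.
\item A decrement picks $a$ from $s_i$ and replaces $s_i$ by $\sy{Del}[s_i,a]$.
\item A reset replaces $s_i$ by $\sy{Emp}$.
\end{itemize}
With freshness the simulation is exact. Without freshness an increment may be lost. However, an instruction sequence that is executable with lost increments is also executable without them. So in both semantics the scheme and the machine execute the same finite and infinite instruction sequences.

\begin{proposition}\label{pr:ltl}
LTL model checking is undecidable, and reachability is \ACK-hard, with freshness if $\calT$ is not flat, and without freshness if $\calT$ is not basic. If $\calT$ is not flat, some $\calT$-scheme with freshness is not bisimilar to any data-free scheme.
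\end{proposition}
\begin{proof}
By Lemma~\ref{lem:obs}(b,c), the simulation above is available. Hardness follows from (F2).

For LTL we use the budget argument known from lossy counter machines~\cite{May03}. Let $M$ be a Minsky machine that empties its counters $c_1,c_2$ before halting. A reset machine $M'$ first increments a third counter $b$ any number of times, and then imitates $M$ as follows. An increment of $c_i$ also decrements $b$, and a decrement of $c_i$ also increments $b$. A zero test becomes a reset. In the halting state, $M'$ resets $c_1,c_2$ and restarts $M$.

If $M$ halts, a large enough budget lets $M'$ visit the halting state infinitely often. Conversely, consider a run with infinitely many such visits. After the initial phase, $c_1+c_2+b$ never increases from one instruction of $M$ to the next. So eventually all resets are applied to empty counters, and any later round is a halting computation of $M$. Thus $\Diamond\Box\neg\sy{halt}$ holds iff $M$ does not halt.

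For the last claim, take the three-counter reset machine with one state and all nine instructions. Simulate it so that each instruction first passes through a symbol with its own label. The control of $M'$, together with the recurrence of the halting state, is an $\omega$-regular condition on these labels. So it is undecidable which $\mu$-calculus formulas hold in this fixed scheme. For a data-free scheme this is decidable.
\qed
\end{proof}

\begin{proposition}\label{pr:mu}
Without freshness, $\mu$-calculus model checking is undecidable if $\calT$ is not pure.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:obs}(a) we may assume $\calT=\langle\kappa\rangle$. Represent finite sets at type $\kappa$ by $\sy{Emp}$ and
\[
\sy{Add}[s,a](b)\to a=b:\sy{Yes}()\ \mid\ s(b),\qquad
\sy{Del}[s,a](b)\to a\ne b:s(b).
\]
Then $s(b)$ can reach $\sy{Yes}()$ iff $b\in s$. Add the rules
\[
\sy{In}[s,a]()\to s(a),\qquad \sy{Out}[s,a]()\to s(a),\qquad \sy{Zero}[s]()\to\nu y.\;s(y).
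\]
For each instruction $I$ of a Minsky machine, leading from $q$ to $q'$ and acting on counter $i$, take the rules
\[
Q_q[s_1,s_2]()\to\nu y.\;I[s_1,s_2,y](),\qquad
I[s_1,s_2,a]()\to Q_{q'}[s'_1,s'_2]()\ \mid\ e_I .
\]
The other counter is unchanged. The pair $(s'_i,e_I)$ is $(\sy{Add}[s_i,a],\sy{Out}[s_i,a]())$ for an increment, $(\sy{Del}[s_i,a],\sy{In}[s_i,a]())$ for a decrement, and $(s_i,\sy{Zero}[s_i]())$ for a zero test. Label each symbol by its own name, and let
\[
\sy{ok}=\mathsf{AX}\bigl((\sy{In}\to\mathsf{EF}\,\sy{Yes})\land((\sy{Out}\lor\sy{Zero})\to\neg\mathsf{EF}\,\sy{Yes})\bigr).
\]
This formula holds at $I[s_1,s_2,a]()$ iff the instruction is simulated correctly, and it holds at every ID with head symbol $Q_q$. No symbol $Q_q$ is reachable from $e_I$. Hence the machine halts iff $\mathsf{E}[\sy{ok}\ \mathsf{U}\ Q_{\sy{halt}}]$ holds when both sets are initially empty.
\qed
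\end{proof}

\subsection{Reachability}

\begin{proposition}\label{pr:reach}
Reachability is undecidable without freshness if $\calT$ is not monadic, and with freshness if $\calT$ is neither monadic nor flat.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:obs}(d), it suffices to treat $\calS_1,\ldots,\calS_4,\calS_6$ in both semantics and $\calS_5$ without freshness. Sets have type $(\dt,o)$ for $\calS_5$ and type $(\kappa)$ otherwise.

\emph{The family $\calS_1$.} We reduce from (F3). Let the control states be $q_1,\ldots,q_m$. Define terms of type $((\kappa))$ by
\[
\lceil q,\varepsilon\rceil=F_{q,\bot},\qquad
\lceil q,zw\rceil=F_{q,z}[\lceil q_1,w\rceil,\ldots,\lceil q_m,w\rceil].
\]
The configuration with state $q$, stack $w$ and counter value $n$ is represented by $\lceil q,w\rceil(s)$, where $s$ has $n$ elements. A push of $z'$ leading to $q'$ and a pop of $z$ leading to $q_j$ become
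\[
F_{q,z}[\vec x](s)\to F_{q',z'}[F_{q_1,z}[\vec x],\ldots,F_{q_m,z}[\vec x]](s)
\quad\text{and}\quad F_{q,z}[\vec x](s)\to x_j(s).
\]
Counter instructions are simulated as before. Add rules leading to $H()$ from the symbols of the target state.

\emph{The families $\calS_2,\calS_3,\calS_5,\calS_6$.} We simulate a Minsky machine by storing a predecessor relation on values, following the idea of~\cite{Kob25}. The symbol $Q_q$ captures a pool $p$, a set $s$, a finite relation $E$ and values $z,a_1,a_2$. Initially $z$ is allocated, $a_1=a_2=z$, $p=D\setminus\{z\}$, $s=\{z\}$ and $E=\sy{Emp}$.
\begin{itemize}[nosep]
\item An increment of counter $i$ picks $y$ from $p$, deletes it from $p$, and adds it to $s$. It replaces $E$ by $\sy{Ins}[E,y,a_i]$ and $a_i$ by $y$.
\item A zero test is the guard $a_i=z$.
\item A decrement replaces $a_i$ by a value $b$ with $(a_i,b)\in E$.
\end{itemize}
Each picked $y$ differs from $z$ and from all earlier ones. So $E$ is the parent relation of a tree on $s$ with root $z$, and the depth of $a_i$ is the value of counter $i$.

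It remains to implement $\sy{Ins}$ and the search for $b$. Depending on the type available for $E$, we take
\begin{alignat*}{2}
(\dt,\kappa):&\qquad& \sy{Ins}[E,u,v](a,k)&\to a=u:k(v)\ \mid\ E(a,k),\\
((\dt,\dt)):&& \sy{Ins}[E,u,v](k)&\to k(u,v)\ \mid\ E(k),\\
(\dt,\dt,o):&& \sy{Ins}[E,u,v](a,b,c)&\to a=u\land b=v:c()\ \mid\ E(a,b,c).
\end{alignat*}
Let $P$ be a closure that captures the current variables and resumes the simulation. In the first case, call $E(a_i,P)$, and $P$ receives $b$. In the second case, call $E(P)$, and $P$ receives $(u,b)$ and checks $u=a_i$. In the third case, pick $b$ from $s$ and call $E(a_i,b,P)$.

\emph{The family $\calS_4$.} We represent lists at type $((\dt,o))$:
\begin{gather*}
\sy{Nil}[z](f)\to f(z,\sy{Emp}),\qquad
\sy{Cons}[l,a](f)\to f(a,\sy{Go}[l,f]),\qquad
\sy{Go}[l,f]()\to l(f),\\
\sy{Rem}[l,a](f)\to l(\sy{Skip}[f,a]),\qquad
\sy{Skip}[f,a](b,c)\to a=b:c()\ \mid\ a\ne b:f(b,c).
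\end{gather*}
Here $\sy{Nil}[z]$ is the one-element list $z$, $\sy{Cons}$ prepends a value, and $\sy{Rem}$ removes a value other than $z$. Suppose that $f$ is a closure $P$ wrapped in $\sy{Skip}$ for each value of a set $X\not\ni z$. By induction on $l$, the call $l(f)$ deterministically reaches $P(b,c)$ for some $c$, where $b$ is the first element of $l$ outside $X$.

A counter with value $n$ is a list of $n$ distinct values followed by $z$. An increment prepends a value that is picked and deleted from a pool as above. A zero test or decrement obtains the first element $b$ by calling $l(P)$. The zero test checks $b=z$. The decrement checks $b\ne z$ and continues with $\sy{Rem}[l,b]$.

In the last two constructions, the halting symbol is reachable iff the Minsky machine halts.
\qed
\end{proof}

\section{Data-free schemes simulating register schemes}
\label{sec:elim}

\subsection{Construction for flat types}

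A closure may contain unboundedly many values. If its type is flat, however, it never hands one of them to its caller. With freshness, every value that the caller can pass to it is therefore either visible to the caller or new to the closure. Up to renaming there are finitely many such argument tuples, and we replace the closure by the table of its specializations to them. As in~\cite{TSS22}, values are abstracted by equivalence relations, and the bisimulation is a function.

\begin{proposition}\label{pr:flat}
For a flat scheme $\calG$ with freshness, and for a pure scheme $\calG$ without freshness, a bisimilar data-free scheme $\calG'$ can be computed.
\end{proposition}
\begin{proof}
Reorder all lists of sorts so that data positions come first. Each type then has the form $\tau=(\dt^k,\vec\rho)$ with $\vec\rho$ pure, and we put $\tau^\circ=(\vec\rho)$.

\emph{Symbols.} Let $F$ have type $\tau$ and $n$ data positions, counting both captured positions and arguments. Let its captured types be $\tau_1,\ldots,\tau_m$, where $\tau_i$ has $k_i$ data components. For each equivalence relation $\chi$ on $[n]$, the scheme $\calG'$ has a symbol $F_\chi$ of type $\tau^\circ$ with the label of $F$. It captures a variable $x_{i,\psi}$ of type $\tau_i^\circ$ for each $i\in[m]$ and each equivalence relation $\psi$ on $[n+k_i]$ whose restriction to $[n]$ is $\chi$.

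\emph{Terms.} For a closed term $t$ of type $\tau=(\dt^k,\vec\rho)$ and a tuple in $D^k$, we define a term of type $\tau^\circ$ by
\begin{equation}\label{eq:at}
F[\vec b',t_1,\ldots,t_m]\at\vec b''=F_{\eq(\vec b)}\bigl[(t_i\at\vec u_{i,\psi})_{i,\psi}\bigr],\qquad \vec b=\vec b'\vec b''.
\end{equation}
Here $\vec u_{i,\psi}$ is any tuple with $\eq(\vec b\,\vec u_{i,\psi})=\psi$ whose entries outside $\vec b$ do not occur in $t_i$. Two such tuples differ by a renaming that fixes $\vec b$ and $t_i$. So a simultaneous induction shows that the choice is immaterial, and that $(\pi t)\at\pi\vec u=t\at\vec u$ for each renaming $\pi$. A call with data arguments $\vec u$ and procedure arguments $s_j$ is translated by
\[
R\bigl(t(\vec u,s_1,\ldots,s_l)\bigr)=(t\at\vec u)(s_1\at\varepsilon,\ldots,s_l\at\varepsilon).
\]

\emph{Rules.} Take a rule for $F$, with captured procedure variables $x_i$ and procedure arguments $z_j$. Take values $\vec b$ for the data variables on its left-hand side and $\vec a$ for its allocated variables, satisfying the guard. With freshness, we require that the values $\vec a$ are distinct and not in $\vec b$. Let $e$ be the body with these values substituted.

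Extend $\at$ and $R$ to $e$ by
\[
x_i\at\vec u=x_{i,\eq(\vec b\,\vec u)},\qquad z_j\at\varepsilon=z_j,
\]
where a procedure variable is regarded as containing the values $\vec b$ when tuples are chosen in~\eqref{eq:at}. Give $F_{\eq(\vec b)}$ a rule with body $R(e)$. By invariance under renaming, this rule depends only on the original rule and on $\eq(\vec b\,\vec a)$. So there are finitely many rules, and they are computable.

\emph{Correctness with freshness.} Let $c=F[\vec b',\vec t\,](\vec b'',\vec s)$ and $\vec b=\vec b'\vec b''$. Let $\gamma$ map $x_i,z_j$ to $t_i,s_j$, and let $\gamma'$ map $x_{i,\psi},z_j$ to $t_i\at\vec u_{i,\psi}$ and $s_j\at\varepsilon$. Consider a step $c\done e\gamma$. Call a value \emph{safe} if it is in $\vec b$ or does not occur in $c$. By freshness, all values in $e$ are safe. We claim that
\begin{equation}\label{eq:subst}
(t\gamma)\at\vec u=(t\at\vec u)\gamma'
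\end{equation}
for every procedure subterm $t$ of $e$ and every tuple $\vec u$ of safe values.

If $t=x_i$, then $\vec u$ is an admissible choice for $\vec u_{i,\psi}$ with $\psi=\eq(\vec b\,\vec u)$, which gives~\eqref{eq:subst}. The case $t=z_j$ is immediate. If $t$ is a closure, apply~\eqref{eq:at} on both sides, choosing all new entries outside $c$ and $e$. These choices are admissible on both sides, and the resulting tuples consist of safe values. So the induction hypothesis applies.

By~\eqref{eq:subst}, $R(e\gamma)=R(e)\gamma'$, which is a successor of $R(c)$. Conversely, every rule of $F_{\eq(\vec b)}$ arises from the tuple $\vec b$ and from some $\vec a$ that does not occur in $c$. So every successor of $R(c)$ has this form. Hence the graph of $R$ is a bisimulation.

\emph{Correctness without freshness.} If $\calG$ is pure, the tuple $\vec u$ in~\eqref{eq:subst} is always empty. Then~\eqref{eq:subst} holds without any assumption on safety, and the same argument applies.
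\qed
\end{proof}

\begin{example}
Take $\sy{Add}$ at type $(\dt,o)$, and values $a\ne b$. Then
\[
\sy{Add}[s,a]\at b=\sy{Add}_{\ne}[s\at a,\ s\at b,\ s\at d],
\]
where $d$ is any value that is different from $a,b$ and does not occur in $s$. These three entries suffice however many values $s$ contains.
\end{example}

\subsection{Basic types without freshness}

Without freshness, an allocated value may coincide with a hidden one. For basic types and linear-time properties, a bounded number of values reproduces all such coincidences. This extends the small-domain argument for reachability in pushdown register automata~\cite{MRT17} to pure types of any order.

\begin{proposition}\label{pr:basic}
Without freshness, LTL model checking is decidable for basic schemes.
\end{proposition}
\begin{proof}
Let $K$ bound the number of data variables of a rule, and let $L$ bound the number of symbol occurrences in a body. Fix $B\subset D$ with $|B|=K(L+3)$. We first show that the rule sequence $r_1,\ldots,r_n$ of any computation from the initial ID is also realized by a computation that allocates only values in $B$.

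\emph{Tokens.} Replay the computation while ignoring guards, and allocate a new formal \emph{token} for every allocated variable in every step. Let $c_0,\ldots,c_n$ be the resulting IDs, so that step $j$ leads from $c_{j-1}$ to $c_j$. Let $X_j$ be the set of tokens bound to data variables in step $j$. The original computation gives a map $\val$ from tokens to $D$. It suffices to find a map $\val'$ from tokens to $B$ that induces the same equalities as $\val$ on each $X_j$.

\emph{A tree of steps.} A closure is \emph{created} in step $j$ if it is the instance of a closure written in the body of $r_j$, or a later copy of such an instance. The initial closure is created in step $0$. Let $p(j)<j$ be the step that created the head term of $c_{j-1}$. This is the parent function of a tree on $\{0,\ldots,n\}$.

No basic type has a continuation type as a component. So a variable of continuation type in $r_j$ is a captured variable. It is bound either to a closure created in step $p(j)$ or to the value of such a variable in step $p(j)$. By induction, its value was created in a proper ancestor of $j$.

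Call $j$ a \emph{return} if $c_{j-1}=t(\vec u)$ with $t$ of continuation type. Then the tokens $\vec u$ lie in $X_{j-1}$, and by the preceding paragraph $p(j)$ is $j-1$ or an ancestor of $j-1$. The \emph{path} of this return leads from $j-1$ up to $p(j)$, and then down to $j$. Let $Y_i$ consist of $X_i$ and the tokens $\vec u$ of all returns whose path contains $i$.

A token in $X_j$ is allocated in step $j$, or is captured and lies in $X_{p(j)}$, or is passed by the return $j$. By induction on $j$, for each token the nodes $i$ with that token in $Y_i$ form a connected subtree.

\emph{Size of $Y_i$.} Let $j$ be a return. Then $c_{j-1}=t(\vec u)$ contains no procedure term outside $t$. So every closure in a later ID is a copy of a proper subterm of $t$ or is created in a step $\ge j$. This has two consequences.
\begin{itemize}[nosep]
\item No copy of $t$ is called again. Hence, for each $i$, at most $L$ returns $j$ have $p(j)=i$.
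\item Every step $j'\ge j$ has $p(j')\le p(j)$ or $p(j')\ge j$. So it is not a descendant of any $i$ with $p(j)<i<j$. Hence at most one path leaves a given node upwards.
\end{itemize}
Also, at most one path ends at $i$. Thus at most $L+2$ paths contain $i$, and $|Y_i|\le K(L+3)$.

Now define $\val'$ on $Y_0,Y_1,\ldots$ in this order. By connectedness, the tokens of $Y_i$ that already have a value are those in $Y_{p(i)}$, and on them $\val'$ induces the same equalities as $\val$. Since $|Y_i|\le|B|$, we can extend $\val'$ to $Y_i$ with the same property. This proves the claim.

The system restricted to $B$ is finitely branching. By K\"onig's lemma, its runs have the same rule sequences, and hence the same label sequences, as the runs of the full system. Finally, the restricted system is bisimilar to a computable data-free scheme. To obtain it, modify~\eqref{eq:at} to use one symbol $F_{\vec b}$ for each tuple $\vec b$ over $B$, capturing $t_i\at\vec u$ for all $\vec u\in B^{k_i}$, and put $x_i\at\vec u=x_{i,\vec u}$. Equation~\eqref{eq:subst} then holds for all tuples over $B$.
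\qed
\end{proof}

\section{Reachability for monadic types}
\label{sec:monadic}

In this section we fix a monadic scheme $\calG$, a target symbol $H$ and either of the two semantics. An ID is \emph{good} if it can reach an ID with head symbol $H$. By Proposition~\ref{pr:ltl}, we cannot in general eliminate data. Instead we describe good IDs by summaries, which are a form of intersection types~\cite{KO09}, and show that summaries are well-quasi-ordered.

\subsection{Uses and summaries}

\begin{definition}
Profiles and uses are defined by induction on sorts. A \emph{profile} for sorts $\sigma_1,\ldots,\sigma_n$ is a list $A=(A_1,\ldots,A_n)$ such that:
\begin{itemize}[nosep]
\item $A_i\in D$ if $\sigma_i=\dt$, and otherwise $A_i$ is a finite set of uses of type $\sigma_i$;
\item the entries at continuation types contain at most one use altogether.
\end{itemize}
A \emph{use} of type $\tau$ is an expression $\nu Y.A$, where $A$ is a profile for the components of $\tau$ and $Y$ is a set of values free in $A$. It binds $Y$, and is identified up to renaming of bound values. We write $\fv$ for the set of free values.

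A \emph{summary} is a triple $s=(F,C,A)$, where $C$ is a profile for the captured sorts of $F$ and $A$ is a profile for the components of the type of $F$. Its \emph{size} is the total number of uses in the set entries of $C$.
\end{definition}

A use records one way of calling a procedure. The binder marks values that are new to the procedure, in the manner of the quantifier of Gabbay and Pitts~\cite{GP02}. For example, a generator has the use $\nu\emptyset.(\{\nu\emptyset.(a)\})$ if it hands out $a$, and the use $\nu\emptyset.(\{\nu\{a\}.(a)\})$ if it hands out a value that is new to its continuation.

The following observations are where monadicity is needed. A pure type has finitely many uses, and they contain no values. A use of a test type has at most one free value. So does a use of a generator type, by the second condition on profiles. For every monadic type there are, up to renaming, finitely many uses and finitely many profiles for its components.

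We define satisfaction for closed terms by induction on sorts.
\begin{itemize}
\item $\vec t\models A$ if $t_i=A_i$ at data positions, and $t_i\models U$ for all $U\in A_i$ at the other positions.
\item $t\models\nu Y.A$, where $Y$ is renamed so that none of its values occurs in $t$, if $t(\vec u)$ is good for all closed $\vec u\models A$.
\end{itemize}
By induction, satisfaction is invariant under renaming and does not depend on the choice of $Y$. Directly from the definition,
\begin{equation}\label{eq:inst}
\text{if $t\models\nu Y.A$, $Z\subseteq Y$, and no value of $Z$ occurs in $t$, then $t\models\nu(Y\setminus Z).A$.}
\end{equation}
A summary $(F,C,A)$ is \emph{valid} if $F[\vec t\,](\vec u)$ is good for all closed $\vec t\models C$ and $\vec u\models A$.

\subsection{Deriving summaries}

Let $\Sigma$ be a set of summaries and let $s=(F,C,A)$. Take a rule for $F$. For a variable $x$ on its left-hand side, let $s(x)$ be the corresponding entry of $C$ or $A$. Substitute $s(x)$ for each data variable $x$ of the left-hand side, and some values $\vec a$ for the allocated variables, so that the guard is true. With freshness, the values $\vec a$ must be distinct and outside $\fv(s)$. Let $e=t_0(\vec t_0)$ be the resulting body. Judgements about its procedure subterms are derived by two inference rules:
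\[
\text{(V)}\quad
\frac{\nu Y.B\in s(x)\qquad Z\subseteq Y\qquad Z\cap\fv(s)=\emptyset}
{\vdash x:\nu(Y\setminus Z).B}
\]
\[
\text{(S)}\quad
\frac{(G,E,B)\in\Sigma\qquad\vdash\vec t:E\qquad
\text{no value of $Y$ occurs in $\vec t$ or in $\fv(s)$}}
{\vdash G[\vec t\,]:\nu Y.B}
\]
Here $\vdash\vec t:E$ means that $t_i=E_i$ at data positions, and that $\vdash t_i:U$ for all $U\in E_i$ at the other positions.

We put $s\in\Step(\Sigma)$ if $F=H$, or if for some rule, some $\vec a$ and some profile $B$ we can derive $\vdash t_0:\nu\emptyset.B$ and $\vdash\vec t_0:B$.

\begin{lemma}\label{lem:sound}
If all summaries in $\Sigma$ are valid, then so are all summaries in $\Step(\Sigma)$.
\end{lemma}
\begin{proof}
Let $s=(F,C,A)\in\Step(\Sigma)$ with $F\ne H$. Let $c=F[\vec t\,](\vec u)$ with $\vec t\models C$ and $\vec u\models A$, and let $\gamma$ bind the procedure variables according to $c$.

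The derivation for $s$, including $\vec a$ and the sets $Y,Z$, mentions finitely many values. Rename it, fixing $\fv(s)$, so that none of the other values it mentions occurs in $c$. The summaries cited in (S) remain valid. Now $c\done e\gamma$ is a legal step in the chosen semantics.

We show by induction that $\vdash t:U$ implies $t\gamma\models U$. For (V), no value of $Z$ occurs in $x\gamma$, so~\eqref{eq:inst} applies. For (S), the induction hypothesis gives $\vec t\gamma\models E$. By validity, $G[\vec t\gamma](\vec v)$ is good for all $\vec v\models B$. No value of $Y$ occurs in $\vec t$ or in $c$, so $G[\vec t\gamma]\models\nu Y.B$.

Hence $t_0\gamma\models\nu\emptyset.B$ and $\vec t_0\gamma\models B$. So $e\gamma$ is good, and so is $c$.
\qed
\end{proof}

For the converse we read the summaries off a computation, as in the completeness proof of~\cite{KO09}. The additional points are the placement of binders and the fact that at most one continuation is ever used.

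\begin{lemma}\label{lem:complete}
If $\Step(\Sigma)\subseteq\Sigma$ and the initial ID is good, then $(S,(),())\in\Sigma$.
\end{lemma}
\begin{proof}
Take a computation $c_0\done\cdots\done c_n$ from the initial ID to an ID with head symbol $H$. With freshness, we may rename it so that no value is allocated twice, and we let $W_i$ be the set of values allocated in the first $i$ steps. Without freshness, let $W_i=D$. In both cases all values of $c_i$ lie in $W_i$.

In a step from $c_i$, the substitution makes zero or more \emph{copies} of each captured term and argument, and of their subterm occurrences. We extend this notion reflexively and transitively along the computation.

By downward induction on $i$, we define a set $\calU_i(\omega)$ for each occurrence $\omega$ of a procedure term in $c_i$, and a summary $s_i=(F_i,C_i,A_i)$. The symbol $F_i$ is the head symbol of $c_i$. The lists $C_i$ and $A_i$ are obtained from the captured terms and the arguments of $c_i$ by keeping data values and replacing each procedure occurrence $\omega$ by $\calU_i(\omega)$. Finally,
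\[
\calU_i(\omega)=\bigl\{\,\nu(\fv(A_m)\setminus W_i).A_m\ \bigm|\ m\ge i,\ \text{the head term of $c_m$ is a copy of $\omega$}\,\bigr\}.
\]
Unless $\omega$ is the head term of $c_i$, only indices $m>i$ occur here, so the definition is not circular. We have $\fv(s_i)\subseteq W_i$.

The lists $C_i$ and $A_i$ are profiles. Indeed, suppose that a copy of an entry $\omega$ of continuation type is the head term of $c_m$. Then $c_m$ consists of this copy and data values only. So no later ID contains a copy of $\omega$ or of another entry of the list. Thus the entries at continuation types have at most one use altogether.

We prove $s_j\in\Sigma$ by downward induction on $j$. For $j=n$ this holds because $F_n=H$. Let $j<n$ and $c_{j+1}=e\gamma$, where $e$ is the body with data values substituted. With freshness, the values allocated in this step are outside $W_j$, and hence outside $\fv(s_j)$. We claim the following for judgements relative to $s_j$.
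\begin{quote}
Let $t$ be an occurrence of a procedure subterm of $e$. Let $l>j$, and let $\omega$ be a copy in $c_l$ of the corresponding occurrence $t\gamma$ in $c_{j+1}$. Then $\vdash t:U$ for every $U\in\calU_l(\omega)$.
\end{quote}
The proof is by induction on $t$. Write $U=\nu Y.A_m$, where $m\ge l$, $Y=\fv(A_m)\setminus W_l$, and the head term of $c_m$ is a copy of $\omega$.

Suppose $t$ is a variable $x$. Then the head term of $c_m$ is a copy of the occurrence in $c_j$ that is bound to $x$. So $s_j(x)$ contains $\nu Y'.A_m$ with $Y'=\fv(A_m)\setminus W_j\supseteq Y$. The set $Z=Y'\setminus Y$ is disjoint from $W_j$, and (V) applies.

Suppose $t=G[\vec t\,]$. Then $s_m=(G,C_m,A_m)\in\Sigma$, because $m>j$. The captured terms of $c_m$ are copies of $\vec t\gamma$, so the induction hypothesis for $\vec t$ gives $\vdash\vec t:C_m$. The set $Y$ is disjoint from $W_l$, which contains $\fv(s_j)$ and the values of $\vec t$. So (S) applies. This proves the claim.

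Apply the claim with $l=j+1$ to the head term and the arguments of $e=t_0(\vec t_0)$. Since $\fv(A_{j+1})\subseteq W_{j+1}$, we obtain $\vdash t_0:\nu\emptyset.A_{j+1}$ and $\vdash\vec t_0:A_{j+1}$. Hence $s_j\in\Step(\Sigma)\subseteq\Sigma$. The lemma follows because $s_0=(S,(),())$.
\qed
\end{proof}

\subsection{The algorithm}

Write $(F,C,A)\sqsubseteq(F,C',A')$ if some renaming maps $A$ to $A'$, maps the data entries of $C$ to those of $C'$, and maps each set entry of $C$ into the corresponding entry of $C'$. This quasi-order is decidable, and validity is upward closed for it. Let $\up\calB$ be the upward closure of a set $\calB$ of summaries.

\begin{lemma}\label{lem:wqo}
Every bad sequence of summaries is finite.
\end{lemma}
\begin{proof}
Given $s=(F,C,A)$, let $X$ be the set of values that are free in $A$, in a data entry of $C$, or in the use (if any) at a continuation type in $C$. The cardinality of $X$ is bounded in terms of $\calG$. The \emph{core} of $s$ is obtained by deleting from $C$ all uses that have a free value outside $X$. There are finitely many cores up to renaming.

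A deleted use has a test or generator type, so it has exactly one free value. The \emph{colour} of $a\in\fv(s)\setminus X$ is the set of all pairs $(i,U)$ such that $U\in C_i$ and $a$ is free in $U$, with $a$ replaced by a fixed marker. There are finitely many colours.

Suppose that $s$ and $s'$ have the same core up to renaming, and that $s'$ has at least as many values of each colour as $s$. Extending that renaming by a colour-preserving injection shows $s\sqsubseteq s'$. So a bad sequence of summaries gives a bad sequence in $[r]\times\N^k$, where $r$ counts cores and $k$ counts colours. It is finite by (F4).
\qed
\end{proof}

Let $h$ bound the depth of terms in rule bodies. Let $w$ bound the number of uses in the set entries of a profile for the components of a type of $\calG$.

\begin{lemma}\label{lem:step}
Let $\calB$ be a finite set of summaries of size at most $n$. One can compute a finite set $\calB'$ of summaries of size at most $(w+1)(n+1)^h$ such that $\calB'\subseteq\Step(\up\calB)\subseteq\up\calB'$.
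\end{lemma}
\begin{proof}
Let $s\in\Step(\up\calB)$. If its symbol is $H$, delete all uses from its captured profile. Otherwise take a derivation for $s$ and prune it from the root as follows. In each application of (S), replace $(G,E,B)$ by a renaming $(G,E',B)$ of a member of $\calB$ such that the sets of $E'$ are included in those of $E$. Drop the premises that are no longer needed.

Now each application of (S) has at most $n$ judgements as premises. There are at most $w+1$ root judgements, and the height is at most $h$. So the derivation has at most $(w+1)(n+1)^h$ judgements.

Delete from the captured profile of $s$ all uses that are not cited by (V). The side conditions only require certain values to lie outside $\fv(s)$, so they remain true. We obtain a summary $s'\sqsubseteq s$ in $\Step(\up\calB)$ that satisfies the size bound.

Up to renaming, there are finitely many summaries and pruned derivations within these bounds, and they can be enumerated and checked. Let $\calB'$ consist of representatives of the summaries found.
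\qed
\end{proof}

The algorithm starts with $\calB=\emptyset$. As long as the set $\calB'$ of Lemma~\ref{lem:step} has a member outside $\up\calB$, it adds one such member to $\calB$. The added summaries form a bad sequence, so the loop stops by Lemma~\ref{lem:wqo}.

At that point $\Step(\up\calB)\subseteq\up\calB$, and all summaries in $\up\calB$ are valid by Lemma~\ref{lem:sound}. Together with Lemma~\ref{lem:complete}, this shows that the initial ID is good iff $(S,(),())\in\up\calB$.

\subsection{Time complexity}

\begin{proposition}\label{pr:monadic}
In both semantics, reachability for monadic schemes is decidable and belongs to \ACK.
\end{proposition}
\begin{proof}
Decidability has just been shown. The number of uses of a type, up to renaming, is bounded by a tower of exponentials whose height is linear in the size of the type. Hence $w$ and the numbers $r,k$ in Lemma~\ref{lem:wqo} have primitive recursive bounds in the size of $\calG$.

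Let $g(x)=(x+1)^{x+1}$ and $x_0=\max(w,h,1)$. By Lemma~\ref{lem:step}, the $i$-th added summary has size at most $g^i(x_0)$. The number of its values of any one colour is at most its size. So (F4) bounds the number of rounds by Ackermann's function of a primitive recursive function of the input size. Each round takes time primitive recursive in the sizes of $\calG$ and $\calB$, and the bound follows.
\qed
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Conclusion}
\label{sec:concl}

We classified reachability, LTL model checking and $\mu$-calculus model checking for simply typed recursion schemes with equality-tested data, over all families of types and both with and without freshness. The elimination of fresh data, known for RPDS, extends exactly to the flat families. Beyond them, reachability is decidable exactly for the monadic families, where it is \ACK-complete.

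The classification concerns equality as the only relation on data, and valuations that depend on the head symbol. Ordered data and linear types are not covered, and may give different boundaries.

\begin{thebibliography}{99}

\bibitem{BCGK12}
B.~Bollig, A.~Cyriac, P.~Gastin, K.~Narayan Kumar, Model checking languages of data words, in: FoSSaCS 2012.

\bibitem{CORW21}
T.~Cathcart Burn, L.~Ong, S.~Ramsay, D.~Wagner, Initial limit Datalog: a new extensible class of decidable constrained Horn clauses, in: LICS 2021. arXiv:2104.14175.

\bibitem{FFSS11}
D.~Figueira, S.~Figueira, S.~Schmitz, Ph.~Schnoebelen, Ackermannian and primitive-recursive bounds with Dickson's lemma, in: LICS 2011.

\bibitem{GP02}
M.~J. Gabbay, A.~M. Pitts, A new approach to abstract syntax with variable binding, Formal Aspects of Computing 13 (2002).

\bibitem{GT16}
R.~Grigore, N.~Tzevelekos, History-register automata, Logical Methods in Computer Science 12(1) (2016).

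\bibitem{Kob13}
N.~Kobayashi, Model checking higher-order programs, Journal of the ACM 60(3) (2013).

\bibitem{Kob25}
N.~Kobayashi, On decidable and undecidable extensions of simply typed lambda calculus, in: POPL 2025. arXiv:2411.06086.

\bibitem{KO09}
N.~Kobayashi, C.-H.~L. Ong, A type system equivalent to the modal mu-calculus model checking of higher-order recursion schemes, in: LICS 2009.

\bibitem{May03}
R.~Mayr, Undecidable problems in unreliable computations, Theoretical Computer Science 297 (2003).

\bibitem{Min67}
M.~L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{MRT17}
A.~S. Murawski, S.~J. Ramsay, N.~Tzevelekos, Reachability in pushdown register automata, Journal of Computer and System Sciences 87 (2017).

\bibitem{MT18}
A.~S. Murawski, N.~Tzevelekos, Algorithmic games for full ground references, Formal Methods in System Design 52 (2018) 277--314.

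\bibitem{Ong06}
C.-H.~L. Ong, On model-checking trees generated by higher-order recursion schemes, in: LICS 2006.

\bibitem{Sch16}
S.~Schmitz, Complexity hierarchies beyond Elementary, ACM Transactions on Computation Theory 8(1) (2016).

\bibitem{SZ19}
S.~Schmitz, G.~Zetzsche, Coverability is undecidable in one-dimensional pushdown vector addition systems with resets, in: RP 2019. arXiv:1906.07069.

\bibitem{Sch10}
Ph.~Schnoebelen, Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets, in: MFCS 2010.

\bibitem{STS21}
R.~Senda, Y.~Takata, H.~Seki, LTL model checking for register pushdown systems, IEICE Transactions on Information and Systems E104-D(12) (2021).

\bibitem{TSS22}
Y.~Takata, R.~Senda, H.~Seki, Reduction of register pushdown systems with freshness property to pushdown systems in LTL model checking, arXiv preprint, March 2022.

\bibitem{YTK16}
K.~Yasukata, T.~Tsukada, N.~Kobayashi, Verification of higher-order concurrent programs with dynamic resource creation, in: APLAS 2016.

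\end{thebibliography}

\end{document}
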